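# Likelihood ratio inference for the mode of a unimodal density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish a Wilks phenomenon for the mode of a density when the only shape constraint is unimodality. The test compares the best profile likelihood for a mode to the left of the hypothesized point with the best one to its right. The log-likelihood ratio converges to a law that depends on the order of the peak but on no other feature of the density. The resulting confidence intervals involve no bandwidth and shrink at the minimax rate, without logarithmic factors. A single critical value is valid uniformly over a class of peaks that need not have any local expansion. A data-driven critical value gives exact asymptotic coverage for possibly asymmetric peaks of unknown order. The same limit laws hold in Gaussian unimodal regression. The proofs treat the profile likelihood as a non-Gaussian log-correlated field and identify its extremal process.

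**AMS subject classifications.** Primary 62G07; secondary 62G15, 62G20, 60G70.

**Keywords.** Mode, unimodal, likelihood ratio, pivot, adaptation, multiplicative chaos.

## 1. Introduction and overview: the mode without log-concavity

Let $\mathcal U_m$ be the class of densities that are nondecreasing on $(-\infty,m]$ and nonincreasing on $[m,\infty)$, and let $\mathcal U=\bigcup_m\mathcal U_m$. We observe an i.i.d. sample from $f_0\in\mathcal U$, with order statistics $X_{(1)}<\dots<X_{(n)}$, and seek tests and confidence intervals for the mode.

For log-concave $f_0$ with $f_0''(m)<0$, Doss and Wellner (2019) proved that the likelihood ratio statistic for the mode is asymptotically pivotal. Their closing section names a more ambitious goal: to treat arbitrary unimodal densities, with varying smoothness at the mode. It also asks about uniformity of coverage. There are three obstacles.

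**(a)** The likelihood is unbounded over $\mathcal U$; see Birgé (1997).

**(b)** Even after this is repaired, the profile likelihood is very rough. At a typical observation near the true mode it falls short of its maximum by order $\log n$; see Remark 4.1.

**(c)** The class $\mathcal U$ is not convex, so the global maximizer has no useful first-order characterization.

For (a) we follow Bickel and Fan (1996), placing the mode at an observation and omitting that observation:
$$
\ell_n(j)=\sup\Big\{\sum_{i\ne j}\log f(X_{(i)}):\ f\in\mathcal U_{X_{(j)}}\Big\}.
$$
Let $\hat m_n$ be the first $X_{(j)}$ that maximizes $\ell_n(j)$. For (b) we compare the two one-sided hypotheses. With $\max\emptyset=-\infty$, put
$$
\Lambda_n(m)=2\Big\{\max_{X_{(j)}\ge m}\ell_n(j)-\max_{X_{(j)}\le m}\ell_n(j)\Big\},\qquad 2\log\lambda_n(m)=|\Lambda_n(m)|.
$$
When a profile likelihood is itself unimodal, this construction gives the usual likelihood ratio statistic. The confidence set $J_n(d)=\{m:2\log\lambda_n(m)\le d\}$ is the convex hull of those $X_{(j)}$ for which $\ell_n(j)$ is within $d/2$ of its maximum.

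Our first main result is the following.

**Theorem 1.1.** *Suppose that $f_0\in\mathcal U_m$ and $f_0(m)-f_0(m+s)\sim b|s|^k$ as $s\to0$, where $b>0$ and $k>1/2$. Then*
$$
2\log\lambda_n(m)\to_d\ \mathbb U_k=3\,\Big|\log\frac{\mathcal Z_k(0,\infty)}{\mathcal Z_k(-\infty,0)}+\mathcal L\Big|.
$$
*Here $\mathcal Z_k$ is a finite random measure whose law depends only on $k$, and $\mathcal L$ is an independent standard logistic variable.*

In particular, the statistic is asymptotically pivotal over all unimodal densities with $f_0''(m)<0$. Nothing is assumed about tails, or about continuity away from $m$.

The second theorem needs no expansion at the mode. For bounded $f\in\mathcal U_m$ let
$$\psi_f(s)=1-f\big(m+s/f(m)\big)/f(m).$$
For $\kappa\ge2$ and $s_0>0$, let $\mathcal U(\kappa,s_0)$ consist of those $f$ for which $1/\kappa\le\psi_f(\pm s_0)\le1/2$ and
$$
\kappa^{-1}|s/t|^{\kappa}\le\frac{\psi_f(s)}{\psi_f(t)}\le\kappa|s/t|^{1/2+1/\kappa}\qquad(0<|s|\le|t|\le s_0).\tag{1.1}
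$$
Such a peak may be asymmetric and may oscillate between different orders. Write $M(f)$ for the mode, and let
$$\delta_n(f)=\sup\{0<s\le s_0:\ ns\,\psi_f(s)^2\le1\}\big/f(M(f)).$$
For a peak of order $k$ we have $\delta_n(f)\asymp n^{-1/(2k+1)}$. This is the minimax rate even when $k$ is known (Arias-Castro, Qiao and Zheng, 2022).

**Theorem 1.2.** *Fix $\kappa$ and $s_0$.*

*A. For each $\alpha\in(0,1)$ there is a finite $d=d(\alpha,\kappa,s_0)$ such that*
$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal U(\kappa,s_0)}P_f\big(M(f)\in J_n(d)\big)\ge1-\alpha .$$

*B. For each $d$,*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{f\in\mathcal U(\kappa,s_0)}P_f\Big(\sup_{x\in J_n(d)}|x-M(f)|>C\delta_n(f)\Big)=0 .$$

The critical value can also be learned by subsampling (Politis and Romano, 1994). Form $n_1=\lfloor\sqrt n\rfloor$ disjoint groups of $n_1$ observations. In each group evaluate the statistic at the full-sample estimate $\hat m_n$. Let $\hat d_\alpha$ be the empirical $(1-\alpha)$-quantile of these values.

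**Corollary 1.3.** *Suppose that $f_0\in\mathcal U_m$ and $f_0(m)-f_0(m\pm s)\sim b_\pm s^k$ as $s\downarrow0$, with unknown $b_\pm>0$ and $k>1/2$. Then $P(m\in J_n(\hat d_\alpha))\to1-\alpha$, and $J_n(\hat d_\alpha)$ has length $O_p(n^{-1/(2k+1)})$.*

Pivotal likelihood ratios under shape constraints go back to Banerjee and Wellner (2001). For the mode, the limit theorems of Balabdaoui, Rufibach and Wellner (2009), Doss and Wellner (2019), and Deng, Han and Sen (2020) all use a concavity or convexity constraint. Under unimodality alone, Shoung and Zhang (2001) obtained the minimax rate up to a logarithmic factor for the least squares mode. Paul and Kuchibhotla (2025) construct intervals that are valid in finite samples over all of $\mathcal U$; see also Dümbgen and Walther (2008). Those intervals have a stronger coverage guarantee than ours, but they are conservative, and their length bounds exceed the minimax rate by a diverging factor.

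To overcome (c) we use ideas from branching random walks and log-correlated fields: barriers, entropic repulsion, and decomposition by scale around a high point (Bramson, 1978; Aïdékon, 2013; Biskup and Louidor, 2018). Our field is neither Gaussian nor branching. Independence between scales comes instead from the Poisson description of convex minorants in Abramson and Pitman (2011). We identify the limit from first moments and conditional independence, with no second moment calculation.

Section 2 represents the profile likelihood. Section 3 states the local limit theory, and Section 4 deduces the theorems above and their regression analogue. Section 5 lists open problems. The longer proofs are in Appendices A–C.

### 1.1. Notation and terminology

Throughout,
$$\beta=2/3,\qquad\mu=3\sqrt3/2,\qquad\gamma=1/30 .$$
The positive constants $c,C$ may change from line to line. For $I=[u,v]$ and a function $Z$, write $|I|=v-u$ and $Z(I)=Z(v)-Z(u)$. The process $W$ is two-sided Brownian motion. Functions converge locally uniformly, and point processes converge vaguely. The symbol $o_r(1)$ denotes a quantity that vanishes when first $N\to\infty$ and then $r\to\infty$.

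## 2. The profile likelihood and the flat model

We begin with a level-set formula of the kind that links excess mass and maximum likelihood; compare Polonik (1998).

**Lemma 2.1.** *Let $d_i$ be any common positive multiple of the spacings $X_{(i)}-X_{(i-1)}$, and let $Q^n_y(j)=\max_{u\le j\le v}\sum_{u<i\le v}(y-d_i)$. Then*
$$\ell_n(j)-\ell_n(j')=\int_0^\infty\{Q^n_y(j)-Q^n_y(j')\}\,y^{-2}dy .$$

*Proof.* On each spacing we may replace $f$ by its value at the endpoint farther from $X_{(j)}$. Adding a Lagrange term shows that, up to a constant free of $j$, $\ell_n(j)$ is the maximum of $\sum_i(-\log x_i-d_i/x_i)$. The maximum is over positive $x_i$ that are nonincreasing for $i\le j$ and nondecreasing for $i>j$.

We may assume $x_i\le\bar y=\max_id_i$. The $i$th summand then equals a constant plus $\int_0^{\bar y}1\{x_i\le y\}(y-d_i)y^{-2}dy$. Each set $\{i:x_i\le y\}$ has the form $(u,v]$ with $u\le j\le v$. The largest optimal such set increases with $y$, so all levels can be optimized simultaneously. For $y>\bar y$, $Q_y^n(j)$ does not depend on $j$. ∎

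In the *flat model* the spacings are i.i.d. standard exponentials $E_i=\Gamma_i-\Gamma_{i-1}$, $i\in\mathbb Z$, with $\Gamma_0=0$. Call $y|I|-\Gamma(I)$ the *value* of the integer interval $I$ at level $y$. For $y<1$ let $Q_y(j)$ be the largest value of an interval containing $j$.

Fix a real $N\ge e^3$, and set
$$
T=\lfloor\log N\rfloor,\quad T'=\lfloor T/2\rfloor,\quad y_0=0,\quad y_t=1-(Ne^{t-T})^{-1/2}\ \ (1\le t\le T),
$$
$$
Y_t(j)=\int_0^{y_t}Q_y(j)\,y^{-2}dy,\qquad c_t=\mu t-\tfrac94\log t .
$$
Let $I_t(j)$ be the almost surely unique optimal interval at level $y_t$. Its two endpoints are optimized separately, and optimal intervals increase with the level. Hence
$$
i\in I_t(j)\quad\Longrightarrow\quad I_t(i)\subset I_t(j)\ \text{ and }\ Q_y(i)\ge Q_y(j)\text{ for }y\ge y_t.\tag{2.1}
$$
Call $j$ a *leader* if it is the leftmost maximizer of $Y_{T'}$ on $I_{T'}(j)$. By (2.1), this property depends only on the path inside $I_{T'}(j)$. Also by (2.1),
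$$\text{every }I_{T'}(j)\text{ contains a leader }i\text{ with }Y_T(i)\ge Y_T(j).\tag{2.2}$$
Finally, interpolating $\Gamma$ linearly, put
$$W_N(x)=N^{-1/2}(Nx-\Gamma_{Nx}),\qquad\eta_N=\sum_{j\text{ leader}}\delta_{(j/N,\ Y_T(j)-c_T)} .$$

## 3. Local limit processes

### 3.1. The flat limit

For a continuous function $Z$ let
$$q_a(x;Z)=\sup_{I\ni x}\{Z(I)-a|I|\}.$$
For $Z=W$ and $a>0$, let $l_a(x)$ be the length of the optimal interval; it is nonincreasing in $a$. For positive integers $s,r,K$ define
$$G_s(x)=\mu s-\tfrac12\int_1^{e^{s/2}}a^2\,|dl_a(x)|,\qquad R^{(r)}(x)=\int_1^{e^{r/2}}(a-\tfrac12)\,|dl_a(x)|,$$
$$D^K_r=G_r\,e^{\,r-\beta G_r-\beta R^{(r)}}\,1\{G_r\ge r^\gamma,\ \ G_s\ge-K-s^\gamma\text{ for }s\le r\}.$$
Let $W^{x,r}$ be the path obtained by cutting out the optimal interval for $q_{e^{r/2}}(x;W)$. The two remaining pieces are joined at $x$, and the result is normalized to vanish at $0$.

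**Theorem 3.1.** *A. For each $K$ there is a random measure $\mathcal Z^K$ on $\mathbb R$, measurable with respect to $W$, that is determined by*
$$E\Big[F(W)\int\phi\,d\mathcal Z^K\Big]=\lim_{r\to\infty}\int\phi(x)\,E\big[F(W^{x,r})D_r^K(x)\big]dx.\tag{3.1}$$
*Here $F\ge0$ is bounded and uniformly continuous, and $\phi\ge0$ is continuous with compact support. The increasing limit $\mathcal Z=\lim_K\mathcal Z^K$ is almost surely locally finite, atomless, and positive on every open interval.*

*B. Every sequence $N\to\infty$ has a subsequence along which $(W_N,\eta_N)\to_d(W,\eta)$. Given $W$, the process $\eta$ is Poisson with intensity $\theta\,\mathcal Z(dx)\,\beta e^{-\beta z}dz$. Only the constant $\theta\in(0,\infty)$ may depend on the subsequence.*

*C. For all $N\ge e^3$ and $K\ge1$, $\;P(\max_{0\le j\le N}Y_T(j)>c_T+K)\le Ce^{-cK}$.*

The proof is in Appendix A. The measure $\mathcal Z$ is a non-Gaussian counterpart of the critical multiplicative chaos of Duplantier, Rhodes, Sheffield and Vargas (2014).

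### 3.2. The limit at a peak

**Assumption 1.** The $n$th sample is drawn from $f_n\in\mathcal U(\kappa,s_0)$, which has mode $m_n$. The numbers $N=N_n\le ns_0$ satisfy $N^{1/2}\psi_{f_n}(N/n)\asymp1$, and $N^{1/2}\psi_{f_n}(xN/n)\to g(x)$ for almost every $x$.

By (1.1), $\sqrt n\ll N\ll n$. Put $\delta_n=N/(nf_n(m_n))$ and $\mathbb X_g(x)=W(x)-\int_0^xg$. Define
$$
\Phi_g(x)=\int_1^\infty\{q_a(x;\mathbb X_g)-q_a(x;W)\}da+\int_{-\infty}^1\{q_a(x;\mathbb X_g)-q_a(0;\mathbb X_g)\}da,
$$
and let $\mathcal Z_g(dx)=e^{\beta\Phi_g(x)}\mathcal Z(dx)$. The measure $\mathcal Z_k$ of Theorem 1.1 corresponds to $g(x)=|x|^k$.

From now on, relabel the order statistics so that index $\lfloor nP(X_1\le m_n)\rfloor$ becomes index $0$.

**Proposition 3.2.** *Under Assumption 1, $\Phi_g$ is finite and continuous. The sample can be coupled with the flat model so that*
$$\ell_n(j)=C_n+Y_T(j)+\Phi_n(j/N),$$
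*where $C_n$ does not depend on $j$, and:*

1. *$(W_N,\Phi_n)\to_d(W,\Phi_g)$;*
2. *$\max_j\{\Phi_n(j/N)+c|j/N|^{1/2}\}=O_p(1)$;*
3. *$(X_{(j)}-m_n)/\delta_n=j/N+o_p(1)$, uniformly for bounded $j/N$.*

The proof is in Appendix B. All our statistical conclusions follow from the next theorem, which covers local alternatives as well as the null hypothesis.

**Theorem 3.3.** *Under Assumption 1, $\mathcal Z_g(\mathbb R)<\infty$ almost surely, and for each $x\in\mathbb R$,*
$$\Lambda_n(m_n+x\delta_n)\to_d\ \Lambda_g(x)=3\Big\{\log\frac{\mathcal Z_g(x,\infty)}{\mathcal Z_g(-\infty,x)}+\mathcal L\Big\},$$
*where $\mathcal L$ is standard logistic and independent of $W$. In particular,*
$$P(\hat m_n\le m_n+x\delta_n)\to E\big[\mathcal Z_g(-\infty,x)/\mathcal Z_g(\mathbb R)\big].$$

## 4. Proofs of the main theorems

### 4.1. Proof of Theorem 3.3

Pass to a subsequence as in Theorem 3.1B. Since $\Phi_g$ is a function of $W$, the pair $(\eta_N,\Phi_n)$ converges jointly. Given $W$, the shifted points $(x,z+\Phi_g(x))$ of $\eta$ form a Poisson process with intensity $\theta\mathcal Z_g(dx)\beta e^{-\beta z}dz$.

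By (2.2) and (A.6) below, maxima of $\ell_n(j)-C_n-c_T$ over $j/N$ in disjoint bounded intervals $J_i$ converge jointly to the heights of the highest shifted points above the $J_i$. These heights are distributed as
$$\beta^{-1}\{\log\theta+\log\mathcal Z_g(J_i)+\mathcal G_i\},\tag{4.1}$$
where the $\mathcal G_i$ are i.i.d. standard Gumbel variables, independent of $W$.

Apply Theorem 3.1C to successive blocks of $N$ indices, and use Proposition 3.2(2). Outside an event of probability at most $C\sum_{l\ge M}e^{-c\sqrt l}$,
$$\max_{|j|\ge MN}\ell_n(j)-C_n-c_T\le O_p(1)-c\sqrt M .$$
So the overall maximum is tight, $\mathcal Z_g(\mathbb R)<\infty$, and (4.1) extends to half-lines.

Now subtract the maxima over $(x,\infty)$ and $(-\infty,x)$. The constant $\theta$ cancels, $2/\beta=3$, and $\mathcal G_1-\mathcal G_2$ is logistic. The limit does not depend on the subsequence, which proves the first convergence. The second follows by computing $P(\Lambda_g(x)<0)$. ∎

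### 4.2. Proofs of Theorems 1.1 and 1.2 and Corollary 1.3

A density as in Corollary 1.3 lies in $\mathcal U(\kappa,s_0)$ if $s_0$ is small and $\kappa$ is then taken large. It satisfies Assumption 1 with
$$\delta_n=\{f_0(m)/(nb_+^2)\}^{1/(2k+1)},\qquad g(x)=x_+^k+(b_-/b_+)x_-^k .$$
Theorem 1.1 is the case $b_-=b_+$, $x=0$ of Theorem 3.3.

For Theorem 1.2, take any sequence of sample sizes tending to infinity and any densities $f_n\in\mathcal U(\kappa,s_0)$. Put $N=nf_n(m_n)\delta_n(f_n)$. By (1.1) and Helly's theorem, Assumption 1 holds along a subsequence, and there $\Lambda_n(m_n)$ is tight. Moreover, $\Lambda_n$ is nonincreasing and $\Lambda_g(x)\to_p\mp\infty$ as $x\to\pm\infty$. Hence $J_n(d)$ lies within $O_p(\delta_n)$ of $m_n$. A failure of A or B would produce a sequence with no such subsequence.

For Corollary 1.3, note that $\hat m_n-m=o_p(\delta_{n_1})$. So, with probability tending to one, every group's signed statistic at $\hat m_n$ lies between its values at $m\pm\epsilon\delta_{n_1}$. The groups are independent, so the empirical laws of those values converge in probability to the laws of $\Lambda_g(\pm\epsilon)$.

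Let $\epsilon\downarrow0$ and use that $\mathcal Z_g$ is atomless. The law of $\Lambda_g(0)$ has a positive density. Therefore $\hat d_\alpha$ converges in probability to the $(1-\alpha)$-quantile of $|\Lambda_g(0)|$, and both assertions follow. ∎

**Remark 4.1.** The ratio at a single observation behaves quite differently. We have $\max_j\ell_n(j)-\ell_n(0)=c_T-Y_T(0)+O_p(1)$. By Section A.1, Lemma C.1 and the central limit theorem,
$$\frac{2\{\max_j\ell_n(j)-\ell_n(0)\}-(3\sqrt3-1)\log N}{\sqrt{3\log N}}\to_d N(0,1).$$

**Remark 4.2.** The logistic density is symmetric and unimodal, so $P(\mathbb U_k>x)\ge2/(1+e^{x/3})$. The 5% critical value is thus at least $3\log39\approx10.99$. The value reported by Doss and Wellner for the log-concave problem is $1.11$.

### 4.3. Unimodal regression

Suppose we observe $Z_i=r_0(i/n)+\epsilon_i$, $1\le i\le n$, with i.i.d. $N(0,\sigma^2)$ errors. Let $-2\sigma^2\ell_n(j)$ be the least residual sum of squares among fits that are nondecreasing for $i\le j$ and nonincreasing for $i>j$. Define $\Lambda_n$ and $\hat m_n$ as before, with $j/n$ in place of $X_{(j)}$.

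**Theorem 4.3.** *Suppose that $r_0$ is unimodal with mode $m\in(0,1)$, and that $r_0(m)-r_0(m+s)\sim b|s|^k$ with $b>0$ and $k>1/2$. Then the conclusions of Theorem 3.3 hold with $g(x)=|x|^k$ and $\delta_n=\{\sigma^2/(nb^2)\}^{1/(2k+1)}$. In particular $2\log\lambda_n(m)\to_d\mathbb U_k$.*

The proof is in Section B.2.

## 5. Further problems and potential developments

### 5.1. Critical values

We have no closed form for the law of $\mathbb U_k$, and we report no simulations. Its quantiles can be approximated by simulating from any one density with a peak of order $k$. The proof involves only about $\log n$ scales, so convergence may be slow. The critical value in Theorem 1.2A is not explicit, and it would be useful to identify a least favorable peak.

### 5.2. Other peaks

Some balance between the two sides of the mode is necessary. For example, $J_n(d)\subset[X_{(1)},X_{(n)}]$ never covers the mode of an exponential density. We expect the restriction $k>1/2$ to be removable; its main role is to let us center the analysis at a deterministic order statistic. Flat tops are not covered.

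## Appendix A. Proof of Theorem 3.1

Write $\langle t\rangle=\min(t,T-t)$ and $\bar\mu=c_T/T$. Note that $\bar\mu\ge3/2$.

### A.1. Faces, scales and a change of measure

We view the path from an index $j$, usually $0$, which we suppress. The *faces* are the linear pieces of the greatest convex minorants of $i\mapsto\Gamma_{j+i}-\Gamma_j$ and $i\mapsto\Gamma_j-\Gamma_{j-i}$, $i\ge0$.

By Theorem 9 of Abramson and Pitman (2011), the path segments over the faces form a Poisson process. On each side, their lengths $l$ and slopes $x<1$ have intensity
$$l^{-1}P(\Gamma_l/l\in dx)=\frac{l^le^{-l}}{l!}e^{-lh(x)}\frac{dx}x,\qquad h(x)=x-1-\log x.\tag{A.1}$$
The interval $I_t$ is the union of the faces with $x\le y_t$, and $Q_y=\sum l(y-x)_+$.

*Scale $t$* consists of the segments with slope in $(y_{t-1},y_t]$. The scales and the path outside $I_T$ are mutually independent. The *energy* of a face is
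$$lh(x)=l\int_x^1(y-x)y^{-2}dy\ \ge\ l(1-x)^2/2 .$$
Let $\zeta_t$ be the total energy of scale $t$, and put
$$V_t=\sum_{i\le t}\zeta_i,\qquad B_t=V_t-\bar\mu t,\qquad R_t=V_t-Y_t .$$
A face of scale $i\le t$ contributes $l\int_{y_t}^1(y-x)y^{-2}dy$ to $R_t$. Hence
$$0\le R_t\le C\sum_{i\le t}e^{-(t-i)/2}\zeta_i.\tag{A.2}$$

Define the tilted measure $d\tilde P=e^{\beta V_T}dP/Ee^{\beta V_T}$. The scales remain independent under $\tilde P$. Lemma C.1 gives
$$Ee^{\beta\zeta_t}=\exp\{\sqrt3-1+O(e^{-t/4})\},\qquad\tilde E\zeta_t=\mu+O(e^{-t/4}).$$
Since $\beta\mu=\sqrt3$, every event $A$ satisfies
$$NP(A)\asymp T^{3/2}\tilde E[e^{-\beta B_T};A].\tag{A.3}$$
Since $4\beta/3<1$, Hölder's inequality gives
$$\tilde P(A)\le e^{Cw}P(A)^{1/4}\quad\text{if $A$ depends on at most $w$ scales.}\tag{A.4}$$

Let $\operatorname{osc}(I)$ be the oscillation of $i-\Gamma_i$ on $I$, and put
$$\rho_t=e^{-t}|I_t|+e^{-t/2}\operatorname{osc}(I_t).$$
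Let $\omega_t$ be the sum of the same expression over the two intervals that make up scale $t$. Then
$$\omega_t\le2\rho_t,\qquad\rho_t\le\sum_{i\le t}e^{-(t-i)/2}\omega_i,\qquad R_t\le C\rho_t .$$
We have $Ee^{p(1-E_1)}\le e^{p^2/2}$ for $p\ge0$, so the exponential supermartingale gives $P(|I_t|>Ke^t)\le2e^{-cK}$. Bernstein's maximal inequality then yields
$$P(\rho_t>K)\le Ce^{-cK}.\tag{A.5}$$
For $|j|\le MN$, all intervals $I_t(j)$ lie in one window of length $O_p(N)$. They have nonnegative value, so $(1-y_t)|I_t(j)|\le\operatorname{osc}(I_t(j))$. Thus, uniformly in $t$,
$$\max_{|j|\le MN}|I_t(j)|=O_p(Ne^{-(T-t)/2}).\tag{A.6}$$

### A.2. A barrier

**Lemma A.1.** *With probability at least $1-Ce^{-cK}$, all $0\le j\le N$ satisfy $R_T(j)\le K$ and*
$$Y_T(j)-Y_t(j)\le\bar\mu(T-t)+K+\langle t\rangle^\gamma\qquad(0\le t\le T).\tag{A.7}$$

The case $t=0$ is Theorem 3.1C.

*Proof.* Let $\mathcal W=\bigcup_{0\le j\le N}I_T(j)$. By (2.1), $\mathcal W$ contains $I_t(j)$ for each of its points $j$. By the bounds used for (A.5), outside probability $Ce^{-cK}$ we have $\mathcal W\subset[-KN,2KN]$ and $R_T\le K$ on $\mathcal W$. We work on this event.

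Suppose (A.7) fails somewhere in $\mathcal W$. Let $t<T$ be the largest index at which it fails, say at $j$, and put $s=t+1$. Fix $t_0\ge1$ such that $y_t^{-2}\le1.05$ for all $t\ge t_0$.

*Case $t\ge t_0$.* Let $U(i)=(1/y_t-1/y_s)Q_{y_s}(i)$ and $H(i)=R_s(i)+U(i)$. Then
$$U(j)\ge Y_s(j)-Y_t(j)\ge\bar\mu-1\ge1/2 .$$
By (2.1), neither $U$ nor $Y_T-Y_s$ decreases when $j$ is replaced by any $i\in I_s(j)$. By the maximality of $t$, every such $i$ therefore satisfies
$$
U\ge\tfrac12,\qquad B_T-B_s>K+\langle t\rangle^\gamma-H,\qquad B_T-B_l\le2K+\langle l\rangle^\gamma\ \ (s\le l\le T).
$$
Call this event $A_t(i)$. Again by (2.1), $\sum_{i\in I_s(j)}(1+|I_s(i)|)^{-1}\ge1$. So this value of $t$ occurs with probability at most
$$CKN\,E\big[(1+|I_s|)^{-1};A_t\big].\tag{A.8}$$

Condition on the scales up to $s$; they determine $U$, $H$ and $I_s$. On $A_t$, the walk $(B_l-B_s)_{s\le l\le T}$ satisfies the event of Lemma C.2(iii) with $L=C(K+H+\langle t\rangle^\gamma)$. Tilting the scales above $s$ bounds the conditional probability of $A_t$ by
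$$Ce^{-(T-s)}\,T^{3(T-s)/(2T)}\,e^{-\beta(K+\langle t\rangle^\gamma-H)}\,L^3\,(1+T-s)^{-3/2}.$$
Since $T^{(T-s)/T}\le C(1+T-s)$, the bound (A.8) is at most
$$CKe^{-\beta(K+\langle t\rangle^\gamma)}\,E\Big[L^3e^{\beta H}\frac{e^s}{1+|I_s|};\ U\ge\tfrac12\Big].\tag{A.9}$$

The exponential maximal inequality gives $P(|I_s|\le\epsilon e^s,\,U\ge1/2)\le2e^{-c/\epsilon}$. So the fraction in (A.9), restricted to $\{U\ge1/2\}$, has bounded moments of all orders.

To bound $H$, put $a=1-y_s$ and consider a face with $b=1-x\ge a$. Its contribution to $H$ is at most
$$y_t^{-2}\,l\,\{\sqrt e\,ab-(\sqrt e-\tfrac12)a^2\}\le\min(5/4,\,4a/b)\,lh(x),$$
because $e/(2\sqrt e-1)<1.19$. Thus $H\le\sum_{i\le s}\min(5/4,4e^{-(s-i)/2})\zeta_i$, and Lemma C.1 gives $Ee^{3H/4}\le C$. As $\beta<3/4$, Hölder's inequality bounds (A.9) by
$$CK(K+\langle t\rangle^\gamma)^3e^{-\beta(K+\langle t\rangle^\gamma)}.$$

*Case $t<t_0$.* Take $U=Y_s-Y_t$ and use a plain union bound over $j$. Now $e^s\le C$ and $H\le V_s$, so the same bound results.

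Summing over $t$ completes the proof. ∎

### A.3. High points are isolated

Let
$$\mathcal B(L)=\{|B_T|\le L,\ \ B_t\ge-L-2\langle t\rangle^\gamma\text{ for all }t\le T\}.$$
By (A.3) and Lemma C.2(iii), $NP(\mathcal B(L))\le C_L$. Given $L$, call $j$ *$r$-isolated* if both of the following hold:

- $[j-e^r,j+e^r]\subset I_{T'}(j)$;
- $Y_T(i)<c_T-L$ whenever $e^r\le|i-j|\le e^{T-r}$.

**Lemma A.2.** *Fix $L$. Let $A$ be the event that $0$ is not $r$-isolated, or that $B_s<\langle s\rangle^{2\gamma}$ for some $s$ with $\langle s\rangle\ge r/2$. Then $NP(\mathcal B(L)\cap A)=o_r(1)$.*

*Proof.* Let $r$ be large. For $t$ with $\langle t\rangle\ge r$ put $w=\lceil\langle t\rangle^\gamma\rceil$, $\tau=t-w$ and $\sigma=t+w$.

*Step 1: cutting out the inner scales.* Delete the increments in $I_\tau=[u,v]$ from the path on $I_\sigma$. The resulting finite path depends only on the scales in $(\tau,\sigma]$. Let $Q^\circ_y$ and $Y^\circ$ be the analogues of $Q_y$ and $Y_\sigma$ for this path. Let $j^\circ$ be the new position of $j\in I_\sigma\setminus I_\tau$. We claim that
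$$|Y_\sigma(j)-Y^\circ(j^\circ)|\le C\rho_\tau\qquad\text{if }|j^\circ|>Ce^\tau\rho_\tau.\tag{A.10}$$

Say $j>v$. By (2.1), only subintervals of $I_\sigma$ enter $Y_\sigma(j)$.

At levels $y\ge y_{\tau-1}$, the deletion changes any value by at most $Ce^{\tau/2}\rho_\tau$. These levels occupy a range of length $O(e^{-\tau/2})$.

At lower levels, consider an interval that contains $j$ and reaches $v$. By optimality of $I_\tau$, its part to the right of $v$ has value at most $-ce^{-\tau/2}j^\circ$, and its part to the left of $u$ has value at most $0$. Its middle part has value at most $e^{\tau/2}\rho_\tau$. The interval thus has negative value in both paths, so $Q_y(j)=Q_y^\circ(j^\circ)$. This proves (A.10).

Let $Y_t^*=\max\{Y^\circ(i):e^{t-1}\le|i|\le e^{t+1}\}$. It is independent of $\rho_\tau$, and $P(\rho_\tau\le C)\ge1/2$. Apply (A.10), and then Theorem 3.1C with $Ne^{\sigma-T}$ in place of $N$. This gives $P(Y^*_t>c_\sigma+K)\le Ce^{-cK}$. Since $c_\sigma\le\bar\mu\sigma$, (A.4) provides a constant $C_1$ with
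$$\tilde P(Y_t^*>\bar\mu\sigma+C_1w)\le Ce^{-w}.$$

*Step 2: four exceptional events.* Consider the following.

(a) $\omega_i>(\langle i\rangle\vee r)^\gamma$ for some $1\le i\le T$.

(b) For some $t$ with $\langle t\rangle\ge r$, the faces of scales in $(t,\sigma]$ on one side of $0$ have total length below $e^{t+1}$.

(c) For some such $t$, $Y^*_t>\bar\mu\sigma+C_1w$.

(d) $B_s<\langle s\rangle^{2\gamma}$ for some $s$ with $\langle s\rangle\ge r/2$.

For a fixed index, the events in (a), (b) and (c) depend on $1$, $w$ and $2w$ scales respectively. Their $\tilde P$-probabilities are at most $Ce^{-c(\langle i\rangle\vee r)^\gamma}$, $Ce^{-cw}$ and $Ce^{-w}$. For (a) use (A.4) and (A.5). For (b), Lemma C.1 shows that each scale in $(t,\sigma]$ has, with probability at least $c$, a face of length at least $e^{t+1}$ on a given side. By Lemma C.3 and summation, the intersections of (a)–(c) with $\mathcal B(L)$ have $\tilde P$-probability $T^{-3/2}o_r(1)$.

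For (d), split the walk at $s$. Apply Lemma C.2(iii) to both pieces, with parameter $C(L+\langle s\rangle^{2\gamma})$. The resulting bound is $C_LT^{-3/2}\langle s\rangle^{12\gamma-3/2}$, and its sum over $s$ is again $T^{-3/2}o_r(1)$.

*Step 3: conclusion.* Suppose that $\mathcal B(L)$ holds and none of (a)–(d) does. Let $e^t\le|j|\le e^{t+1}$ with $\langle t\rangle\ge r$. Then $j\in I_\sigma$ and $\rho_\tau+\rho_\sigma\le Cw$. So (A.10) gives $Y_\sigma(j)\le\bar\mu\sigma+Cw$.

At levels $y\ge y_\sigma$, extending an interval that contains $j$ so that it also contains $0$ costs at most $Ce^{\sigma/2}\rho_\sigma$. Hence
$$Y_T(j)-Y_\sigma(j)\le Y_T(0)-Y_\sigma(0)+Cw .$$
Since $R_\sigma\le Cw$, we obtain for large $r$
$$Y_T(j)\le Y_T(0)-B_\sigma+Cw\le c_T+L-\langle\sigma\rangle^{2\gamma}+Cw<c_T-L .$$
Finally, the failure of (b) at $t=r$ gives $[-e^r,e^r]\subset I_{T'}$. Thus $0$ is $r$-isolated, and (A.3) completes the proof. ∎

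Two $r$-isolated leaders within distance $e^r$ have the same interval $I_{T'}$, by (2.1), and so they coincide. Therefore
$$\text{distinct $r$-isolated leaders with }Y_T\ge c_T-L\text{ are more than }e^{T-r}\text{ apart.}\tag{A.11}$$

### A.4. The first moment

In the discrete model put $G_s=\mu s-(V_T-V_{T-s})$, and let $R^{(r)}$ be the contribution of the last $r$ scales to $R_T$. Define an outer and an inner event:
$$\mathcal O_K=\{G_s\ge-K-s^\gamma\text{ for }s\le T-T'\},$$
$$\mathcal I_L=\{j\text{ is a leader},\ \ B_t\ge-L-t^\gamma\text{ for }t\le T'\}.$$
The event $\mathcal I_L$ depends only on the scales up to $T'$. Let $\eta_N^{K,L}$ consist of the points of $\eta_N$ that satisfy both events. By Lemma A.1,
$$\lim_{K,L\to\infty}\ \inf_NP\big(\eta_N=\eta_N^{K,L}\text{ on }[-M,M]\times[-M,\infty)\big)=1.\tag{A.12}$$

On $\mathcal O_K$ we have $\zeta_{T-s+1}\le\mu s+K+s^\gamma$ for $s\le T-T'$. By (A.2), the remaining scales contribute at most $Ce^{-T/4}(Y_T+R_T)$ to $R_T$. If also $Y_T\le c_T+M$, it follows for large $N$ that
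$$R_T\le C_K,\qquad0\le R_T-R^{(r)}\le C_Kre^{-r/2}+o(1).\tag{A.13}$$
Moreover,
$$G_s=B_{T-s}-B_T+(\mu-\bar\mu)s,\qquad0\le(\mu-\bar\mu)s\le C\log(2+s).\tag{A.14}$$
So all points of $\eta_N^{K,L}$ in a fixed compact set satisfy $\mathcal B(L')$ for some fixed $L'$. By Lemma A.2 and (A.11), their number is at most a constant $C_r$ plus a variable with mean $o_r(1)$. It is therefore asymptotically uniformly integrable.

**Lemma A.3.** *Every sequence $N\to\infty$ has a subsequence, and finite constants $0\le\theta_1\le\theta_2\le\cdots$, with the following property. For all $K,L$, all $F,\phi$ as in (3.1), and all continuous $\chi\ge0$ with compact support,*
$$
\lim_NE\Big[F(W_N)\!\int\!\phi(x)\chi(z)\,d\eta_N^{K,L}\Big]=\int\!\chi(z)\beta e^{-\beta z}dz\ \cdot\ \lim_{r\to\infty}\theta_L\!\int\!\phi(x)E\big[F(W^{x,r})D^K_r(x)\big]dx .
$$

*Proof.* Write the expectation as a sum over $j$. We make three replacements, each at cost $o_r(1)$.

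1. Replace $W_N$ by the path $W_N^{j,r}$ from which $I_{T-r}(j)$ has been cut out. By (A.6) and equicontinuity, the two paths are close in probability, uniformly in $j$. Uniform integrability controls the error.
2. Replace $Y_T$ by $V_T-R^{(r)}$, using (A.13).
3. Require in addition that $G_r\ge r^\gamma$ and that $G_s\ge0$ for $r\le s\le T-T'$. This is allowed by Lemma A.2 and (A.14).

Now condition on everything except the scales up to $T-r$. This fixes $W_N^{j,r}$, $G_1,\dots,G_r$ and $R^{(r)}$. For fixed $r$, both $G_r$ and $R^{(r)}$ are bounded on the event considered. Put $z=V_T-R^{(r)}-c_T$, so that
$$V_{T-r}=c_T+z+R^{(r)}+G_r-\mu r .$$
Tilting the scales up to $T-r$ shows that $N$ times the remaining conditional expectation equals
$$(1+o(1))\,\varkappa_N\,e^{\,r-\beta G_r-\beta R^{(r)}}\,T^{3/2}\,\tilde E\Big[\chi(z)e^{-\beta z};\ \mathcal I_L,\ \min_{r\le s\le T-T'}G_s\ge0\Big].\tag{A.15}$$
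Here $\varkappa_N=NT^{-3/2}e^{-\beta c_T}Ee^{\beta V_T}\asymp1$.

Next condition on the scales up to $T'$. Then $z=z'-G_{T-T'}$, where $z'=B_{T'}+O(\log T)$ is fixed. By Lemma C.1, the remaining increments of $G$ can be replaced by i.i.d. copies of $\mu-\zeta$, where $\zeta$ is defined after that lemma. The total variation cost is $O(e^{-T/8})$. Lemma C.4 then applies when $B_{T'}/\sqrt T\in[\epsilon,1/\epsilon]$.

The other values of $B_{T'}$ contribute $O(\epsilon)$ to (A.15). Indeed, together with $\mathcal I_L$ they have probability $O(\epsilon T^{-1/2})$, by Lemma C.2(i). The conditional expectation is always $O(1/T)$, by Lemma C.2(i) for half of the steps and (C.1) for the other half.

With $\mathcal R$ and $\varphi$ as in Lemma C.4, (A.15) therefore equals
$$\theta_{N,L}\,\mathcal R(G_r)\,e^{\,r-\beta G_r-\beta R^{(r)}}\int\chi(z)\beta e^{-\beta z}dz+o(1),$$
where
$$\theta_{N,L}=2\beta^{-1}\varkappa_N\sqrt T\,\tilde E\big[\varphi\big(B_{T'}/\sqrt{T/2}\big);\ \mathcal I_L\big].$$
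These numbers are bounded in $N$, are nondecreasing in $L$, and do not involve $r$ or $K$. Choose a subsequence along which $\theta_{N,L}\to\theta_L$ for every integer $L$. Since $G_r\ge r^\gamma$, we have $\mathcal R(G_r)=(1+o_r(1))G_r$.

It remains to pass to the limit in the last $r$ scales, under $P$. If $y=1-aN^{-1/2}$, then $N^{-1/2}Q_y(j)=q_a(j/N;W_N)$. By Donsker's theorem and (A.5), these convex functions of $a$ converge jointly with $W_N$. Hence so do their second-derivative measures. The optimal intervals at fixed levels also converge, being almost surely unique in the limit.

Thus, when $j/N\to x$, the tuple $(W_N^{j,r},G_1,\dots,G_r,R^{(r)})$ converges to its counterpart in Section 3.1. By Lemma C.1, the only atom of $G_s(x)$ is at $\mu s$, so the indicators converge too. Bounded convergence, followed by $r\to\infty$, proves the identity and the existence of both limits. ∎

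### A.5. Identification of the limit

By (A.12) we may pass to a further subsequence along which $W_N$, $\eta_N$ and all the $\eta_N^{K,L}$ converge jointly. In the limit, $\eta^{K,L}\uparrow\eta$. By Lemma A.2 and (A.11), almost surely $\eta$ has at most one point on each vertical line.

*Step 1: $\eta\ne0$ with positive probability.* Consider the event
$$B_t\ge-L-t^\gamma\ \ (t\le T'),\qquad G_s\ge0\ \ (s\le T-T'),\qquad|B_T|\le1 .$$
For large $L$, Lemmas C.2(i), C.2(ii) and C.4 give it $\tilde P$-probability at least $cT^{-3/2}$. By (A.3), the expected number of $j\in[0,N]$ that satisfy it is bounded below.

By (A.13) and (A.14), each such $j$ satisfies $\mathcal B(L')$ and $Y_T(j)\ge c_T-L'$ for some fixed $L'$. For large fixed $r$, Lemma A.2 shows that the expected number of $r$-isolated ones is still bounded below. There can be at most $C_r$ of these. So one exists with probability bounded away from zero. The claim follows from (2.2) and Theorem 3.1C.

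*Step 2: the conditional intensity.* By Step 1, uniform integrability and Lemma A.3, we have $\theta_L>0$ for large $L$. The limit in (3.1) therefore exists, and
$$E[\eta^{K,L}\mid W]=\theta_L\,\mathcal Z^K(dx)\,\beta e^{-\beta z}dz$$
for a measure $\mathcal Z^K$ that satisfies (3.1). Formula (3.1) does not involve the subsequence, so neither does $\mathcal Z^K$. With $\theta=\lim_L\theta_L\in(0,\infty]$, monotone convergence gives
$$E[\eta\mid W]=\theta\,\mathcal Z(dx)\,\beta e^{-\beta z}dz.\tag{A.16}$$
An atom of $\mathcal Z$ would give some vertical line infinite conditional mean mass. But each line carries at most one point. Hence $\mathcal Z$ is atomless and, given $W$, each fixed vertical line is almost surely empty.

*Step 3: conditional independence.* For a bounded open interval $J$, construct $\eta_N^J$ in the same way as $\eta_N$, but using only intervals inside $NJ$. By (A.6), on a compact subset of $J$ the two constructions have the same leaders with probability tending to one. Again by (A.6), the difference of the heights converges there uniformly to
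$$\int_1^\infty\{q_a(x;W)-q_a^J(x;W)\}\,da,$$
where $q_a^J$ is the supremum restricted to $I\subset J$. The integrand vanishes for large $a$, locally uniformly in $x\in J$, so this function is continuous. Thus $\eta_N^J$ converges jointly to a process $\eta^J$ that differs from $\eta|_{J\times\mathbb R}$ by a $W$-measurable vertical shift.

Let $J_1,\dots,J_p$ be disjoint. The pairs consisting of $\eta^{J_i}$ and the increments of $W$ on $J_i$ are independent of one another, and of the remaining increments of $W$, because this holds before the limit. Hence, given $W$, the restrictions of $\eta$ to the strips $J_i\times\mathbb R$ are independent.

A point process with this independence, with at most one point on each vertical line, and with almost surely none on any fixed line, is Poisson (Kallenberg, 2002, Theorem 12.10). So $\eta$ is conditionally Poisson with intensity (A.16). Since $\eta$ is locally finite, $\theta<\infty$ and $\mathcal Z$ is locally finite.

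*Step 4: positivity.* Let
$$\pi(l)=P\big(\mathcal Z(0,l)=0\big)=P\big(\eta((0,l)\times\mathbb R)=0\big).$$
Stationarity and the independence of the $\eta^{J_i}$ give $\pi(2l)=\pi(l)^2$.

Also, $\pi(l)$ is the mass at $-\infty$ of any subsequential limit law of $\max_{0\le j\le lN}Y_T(j)-c_T$. Replacing $N$ by $eN$ changes the centered field by $O_p(1)$, uniformly on such ranges. Hence $\pi(el)=\pi(l)$.

As $\pi$ is monotone, it is a constant, equal to $0$ or $1$. Step 1 excludes $1$. By stationarity, $\mathcal Z$ charges every interval with rational endpoints. This completes the proof of Theorem 3.1. ∎

## Appendix B. Localization near the mode

### B.1. Proof of Proposition 3.2

Write $f,m,F$ for $f_n$, its mode and its distribution function, and let $p=F(m)$. Represent $X_{(i)}=F^{-1}(U_i)$ by uniform order statistics with $U_i-U_{i-1}=E_i/\Sigma$, where $\Sigma$ is the sum of the $n+1$ exponentials involved. In Lemma 2.1 take $d_i=\Sigma f(m)(X_{(i)}-X_{(i-1)})$, so that $d_i\ge E_i$.

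The asserted decomposition holds with
$$\Phi_n(j/N)=\int_0^{y_T}\{Q^n_y(j)-Q_y(j)\}\frac{dy}{y^2}+\int_{y_T}^\infty\{Q_y^n(j)-Q^n_y(0)\}\frac{dy}{y^2}.$$
The first integrand is nonpositive. Define
$$g_n(x)=N^{1/2}\Big\{\frac{f(m)}{f(F^{-1}(p+xN/\Sigma))}-1\Big\},$$
$$\tau_n(x)=\frac{\Sigma(U_{Nx}-p)}N=\tau_n(0)+x-N^{-1/2}W_N(x),$$
with $g_n=\infty$ outside its natural domain. Since $N\gg\sqrt n$, we have $|\tau_n(x)-x|\le o_p(1)(1+|x|)$ uniformly in $x$. This gives assertion 3.

The function $g_n$ is monotone on each side of $0$, and $\int_0^xg_n\to_p\int_0^xg$. With probability tending to one, $g_n(1)\asymp1$ and $g_n(\pm cn/N)\asymp N^{1/2}$, and $g_n$ satisfies (1.1), up to multiplicative constants, on $|x|\le cn/N$. In particular,
$$\bar g(z):=\min\{g_n(z),g_n(-z),N^{1/2}\}\ge cz^{1/2}\qquad(1\le z\le n/N).$$

Let $\mathbb X_n(I)=W_N(I)-\int_{\tau_n(I)}g_n$. Then $(W_N,\mathbb X_n)\to_d(W,\mathbb X_g)$. For $y=1-aN^{-1/2}$, the quantity $q_a^n(j/N):=N^{-1/2}Q_y^n(j)$ is the maximum, over intervals $I\ni j/N$ with endpoints on the grid, of
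$$\mathbb X_n(I)-a|I|=y\,W_N(I)+\int_{\tau_n(I)}(-a-g_n).\tag{B.1}$$

*Step 1: distant intervals have small value.* Let $z(I)=\max_{x\in I}|x|$. By the Kolmogorov–Chentsov bound, the Hölder-$1/3$ seminorms of $W_N$ on unit intervals have uniformly bounded moments of all orders. So for some $\Xi=O_p(1)$ and all $I$,
$$|W_N(I)|\le\Xi\,(1+z(I))^{1/10}(|I|^{1/3}+|I|).\tag{B.2}$$
Let $I'$ be the quarter of $I$ that is farthest from $0$. For large $z=z(I)$ we have $|\tau_n|\ge z/4$ on $I'$. Hence
$$\int_{\tau_n(I)}g_n\ge\bar g(z/4)|I|/4-|W_N(I')| .$$
Combining this with (B.2) and $\bar g(z)\ge cz^{1/2}$, we find $z_0=O_p(1)$ such that
$$\mathbb X_n(I)+\tfrac18\,\bar g\big(z(I)/4\big)\,|I|\le1\qquad\text{whenever }z(I)\ge z_0.\tag{B.3}$$

*Step 2: very negative $a$ does not matter locally.* Fix $M$. We show that there is $A_0=O_p(1)$ with the following property. For every $A\ge A_0$, the unrestricted maximum of (B.1) at $a=-A$ is at least $2$, and every maximizer contains $[-M,M]$. The first claim is clear from an interval close to $[0,1]$.

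Suppose first that $A\le c_0N^{1/2}$, where $c_0$ is small. Choose $z$ with $\bar g(z)\asymp A$. Then $z$ is large when $A$ is, and $A\ge cz^{1/2}$. By (1.1) and (B.3), all maximizers lie in $[-Cz,Cz]$. So does the interval $I^A=\tau_n^{-1}\{g_n<A\}$, which maximizes the integral in (B.1). Rounding $I^A$ inward to the grid costs only $o_p(A)$ in that integral.

We also have $g_n\le A/2$ on $[-cz,cz]$. An interval that does not contain $[-M,M]$ therefore loses at least $c'Az\ge c''z^{3/2}$ in the integral, compared with $I^A$. By (B.2), the noise terms are at most $C\Xi z^{11/10}$. Such an interval cannot be a maximizer.

If $A>c_0N^{1/2}$, then $g_n\le A/2$ on $[-cn/N,cn/N]$. The loss is now at least $c'An/N$. The noise is uniformly $y\,O_p(\sqrt{n/N})$, and $y\le CA$. The same conclusion follows.

*Step 3: assertion 1.* On $|x|\le M$, the range $a\le-A_0$ contributes nothing to $\Phi_n$. On bounded ranges of $a$, (B.3) and (A.5) confine all relevant intervals to a window of size $O_p(1)$. There the integrands converge uniformly to those that define $\Phi_g$.

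It remains to treat $a\ge A'$ for large $A'$. Put $y'=1-A'N^{-1/2}$. By (A.6), the optimal flat intervals at levels $y\le y'$ lie in $[-(M+1)N,(M+1)N]$ with high probability. On this range $d_i\le\lambda E_i$, where $\lambda=1+C_MN^{-1/2}$. Thus $\lambda Q_{y/\lambda}\le Q_y^n\le Q_y$, and a change of variable gives
$$0\le\int_0^{y'}(Q_y-Q^n_y)(j)\frac{dy}{y^2}\le\int_{y'/\lambda}^{y'}Q_y(j)\frac{dy}{y^2}\le C_M'\sup_{|x|\le M}q_{A'}(x;W_N).\tag{B.4}$$
By equicontinuity, the right side vanishes in probability as $N\to\infty$ and then $A'\to\infty$.

Steps 1–3 apply equally to $\mathbb X_g$. In that case $\tau_n(x)=x$, the factor $y$ in (B.1) is $1$, and the comparison for large $a$ is $q_{a+C_M}(x;W)\le q_a(x;\mathbb X_g)\le q_a(x;W)$. So the integrals defining $\Phi_g$ converge locally uniformly. This proves continuity of $\Phi_g$ and assertion 1.

*Step 4: assertion 2.* Let $|x|\ge z_0$, and suppose that $A_x=\bar g(|x|/4)/8$ exceeds $A_0$. By (B.3), $q^n_a(x)\le1$ for $a\ge-A_x$. By Step 2, $q_a^n(0)\ge\max\{2,q_a^n(x)\}$ for $a\le-A_0$. For $-A_x\le a\le1$, the weight $y^{-2}$ lies in $[1/2,4]$. Therefore
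$$\Phi_n(x)\le4(A_0+1)-(A_x-A_0)/2\le O_p(1)-c|x|^{1/2}.$$
The remaining values of $x$ lie in a range of size $O_p(1)$, which is covered by assertion 1. ∎

### B.2. Proof of Theorem 4.3

Put $E_i=1-\epsilon_i/\sigma\sim N(1,1)$ and $d_i=1+(r_0(m)-Z_i)/\sigma\ge E_i$. We have
$$-(d-x)^2/2=\text{const}+\int_{-\infty}^{\bar y}1\{x\le y\}(y-d)\,dy .$$
So Section 2 holds with $dy$ in place of $y^{-2}dy$, and with $y_0=-\infty$.

The intensity (A.1) becomes $(2\pi l)^{-1/2}e^{-lh(x)}dx$ with $h(x)=(1-x)^2/2$. The calculation in Lemma C.1 gives the same limit $\nu$. The only other properties of $E_i$ used in Appendix A are a continuous law with mean and variance one, exponential tails, and $Ee^{p(1-E_1)}\le e^{p^2/2}$. All of these still hold. Hence Theorem 3.1 holds, and by (3.1) the measure $\mathcal Z$ is the same.

In Section B.1, take $N=n\delta_n$, center the indices at $\lfloor nm\rfloor$, and set $\tau_n(x)=x$ and $g_n(x)=N^{1/2}(d_i-E_i)$ for $i=\lceil Nx\rceil$. The factor $y$ in (B.1) becomes $1$. The comparison leading to (B.4) becomes $Q_{y-C_MN^{-1/2}}\le Q_y^n\le Q_y$. Steps 1–4 and Section 4.1 are otherwise unchanged. ∎

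## Appendix C. Lemmas

**Lemma C.1.** *Let $\nu_t$ be the intensity under $P$ of the face energies of scale $t$, and let $\nu(du)=(\pi u)^{-1/2}e^{-u}du$ on $(0,\infty)$. For $p<1$, uniformly in $N$,*
$$\int e^{pu}\,|\nu_t-\nu|(du)\le C_pe^{-t/4}.$$

*Proof.* For bounded $t$, use the finiteness of $\int_0^{y_t}\sum_le^{-(1-p)lh(x)}dx/x$. For $t\ge2$, (A.1) shows that $\nu_t$ has density
$$2e^{-u}\sum_l\frac{l^le^{-l}}{l!}\frac1{l(1-x_l)},\qquad h(x_l)=u/l .$$
The sum runs over $u/h(y_{t-1})<l\le u/h(y_t)$.

On scale $t$ we have $h(x)=\frac12(1-x)^2(1+O(e^{-t/2}))$. By Stirling's formula, the density is therefore
$$(\pi u)^{-1/2}e^{-u}\sum_ll^{-1}\{1+O(e^{-t/2}+l^{-1})\}.$$
The sum is always bounded, and it equals $1+O(e^{-t/2})$ when $u\ge e^{-t/2}$. Smaller values of $u$ contribute $O(e^{-t/4})$. ∎

Under $\tilde P$, the variable $\zeta_t$ is thus within $O(e^{-t/4})$ in total variation of a compound Poisson variable $\zeta$ with Lévy measure $e^{\beta u}\nu(du)$. The mean of $\zeta$ is $\frac12(1-\beta)^{-3/2}=\mu$. The $\zeta_t$ have uniformly exponential tails, and their variances are bounded below.

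The next proof uses an optional stopping argument for moving boundaries; compare Denisov, Sakhanenko and Wachtel (2018).

**Lemma C.2.** *Let $S_1,\dots,S_n$ be the partial sums of $\zeta_t-\bar\mu$, or of $\bar\mu-\zeta_t$, over $n$ distinct scales taken in any order. For $L\ge1$ let $A=\{S_i\ge-L-2i^\gamma\text{ for }i\le n\}$.*

*(i) $\tilde P(A)\le CLn^{-1/2}$. For each $\epsilon>0$ and all large $n$, $\tilde P(A,\ S_n/\sqrt n\notin[\epsilon,1/\epsilon])\le C_L\epsilon n^{-1/2}$.*

*(ii) If $L$ is large enough, then $\tilde P(S_i\ge-L-i^\gamma\text{ for }i\le n)\ge cn^{-1/2}$.*

*(iii) $\tilde P(|S_n|\le L,\ S_i\ge-L-2\min(i,n-i)^\gamma\text{ for }i\le n)\le CL^3(1+n)^{-3/2}$.*

*Proof.* Let $\bar S_i=\xi_1+\dots+\xi_i$ be the centered sums. Then $|S_i-\bar S_i|\le C+Ci(\log T)/T\le C\log(2+i)$. By the Berry–Esseen theorem, every interval $J$ satisfies
$$\tilde P(S_n\in J)\le C(1+|J|)n^{-1/2}.\tag{C.1}$$

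Put $x=L+C$ and $\tau=\min\{i:x+\bar S_i<-i^{1/4}\}$, so that $A\subset\{\tau>n\}$. Let $b_n=\tilde E(\tau\wedge n)^{1/4}$. The negative part of $x+\bar S_{\tau\wedge n}$ is at most $2(\tau\wedge n)^{1/4}+\sum_i(|\xi_i|-i^{1/4})_+$. Harris's inequality and optional stopping now give
$$c\sqrt n\,\tilde P(\tau>n)\le\tilde E[(x+\bar S_n)_+;\tau>n]\le x+C+2b_n.\tag{C.2}$$
Consequently, for any $l$,
$$b_n\le l^{1/4}+\sum_{l\le i<n}i^{-3/4}\tilde P(\tau>i)\le l^{1/4}+Cl^{-1/4}(x+b_n).$$
Choosing $l$ large gives $b_n\le Cx$, which proves the first part of (i).

For $S_n>\sqrt n/\epsilon$, use (C.2) and Markov's inequality. For $S_n<\epsilon\sqrt n$, apply the first part of (i) to the first half of the steps and (C.1) to the second half.

For (ii), let $\tau'=\min\{i:1+\bar S_i<0\}$. Optional stopping gives $\tilde E[1+\bar S_n;\tau'>n]\ge1$. It also gives $\tilde E(1+\bar S_{\tau'\wedge n})^2\le1+C\tilde E(\tau'\wedge n)\le C\sqrt n$. The Cauchy–Schwarz inequality completes the argument.

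For (iii), apply (i) to the first third of the walk and to the reversed last third. Then apply (C.1) to the middle third. ∎

**Lemma C.3.** *If $A$ depends on at most $w$ scales, then*
$$\tilde P(A\cap\mathcal B(L))\le CT^{-3/2}(L+w)^3\tilde P(A)^{1/2}.$$

*Proof.* This is trivial if $w>T/2$. Otherwise, condition on those scales and delete them from the walk. The remaining walk satisfies the event of Lemma C.2(iii) with parameter $L+2w+\sum|\zeta_t-\bar\mu|$, where the sum runs over the deleted scales. Now use the Cauchy–Schwarz inequality. ∎

**Lemma C.4** (Grama and Xiao, 2021, Theorem 1.1). *Let $S$ be a centered, non-lattice random walk with i.i.d. steps that have a finite third moment. Let $\chi\ge0$ be continuous with compact support. Uniformly for bounded $x\ge0$, and for $z/\sqrt n$ in compact subsets of $(0,\infty)$,*
$$nE\Big[\chi(z-x-S_n);\ \min_{i\le n}(x+S_i)\ge0\Big]=\mathcal R(x)\,\varphi(z/\sqrt n)\int\chi+o(1).$$
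*Here $\varphi(u)=c_1u_+e^{-c_2u^2}$, with $c_1,c_2>0$ determined by the variance. Also $\mathcal R(x)=-ES_{\tau_x}>0$, where $\tau_x=\min\{i:x+S_i<0\}$.*

By the renewal theorem, $\mathcal R(x)\sim x$ as $x\to\infty$.
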